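# Global Convergence of Riemannian Proximal Policy Optimization with Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Riemannian proximal policy optimization with Gaussian mixture policies finds a nearly globally optimal policy in smooth entropy-regularized Markov decision processes with general state spaces. All means and full covariance matrices are trained in the Bures–Wasserstein geometry, with no constraint, clipping, reweighting or injected noise. From a narrow random initialization and with a small step size, the optimality gap decreases geometrically, uniformly over states, down to an error that vanishes as the number of components grows. With a single state, the same analysis gives global convergence of the Gaussian mixture flow of Lambert et al. (2022) for variational inference, including for multimodal targets. We also show that this flow can have stable suboptimal equilibria for every number of components, so some condition on the initialization is necessary.

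## 1. Introduction

A reinforcement learning method for continuous actions must choose a family of action distributions and a way to move through that family. Trust region and proximal policy optimization keep each new policy close to the previous one in terms of likelihood ratios (Schulman et al., 2015, 2017). S. Wang et al. (2020) proposed Riemannian proximal policy optimization (RPPO). There the policy is a Gaussian mixture model (GMM), its covariances are points of a manifold, and closeness is measured by a Wasserstein distance between mixtures. Ziesche and Rozo (2023) use the same geometry in robotics. The existing theory of RPPO concerns critical points and one-step improvement. It does not say whether the method finds a good policy.

Global guarantees are known when the policy may be an arbitrary density. Zhu, Gao and Li (2026a) prove exponential convergence of the Wasserstein policy gradient flow, which is a Fokker–Planck equation at every state. Related results are due to Šiška and Zhang (2026) and Zhu, Zhang, Gao and Li (2026), and linear-quadratic control is treated by Zhu, Gao and Li (2026b). These arguments do not carry over to finite mixtures, which have suboptimal critical points. He et al. (2026) study the stationary points of mixture policies.

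The difficulty is already present with one state, where the problem is variational inference. Lambert et al. (2022) derived the Bures–Wasserstein gradient flow for Gaussian mixtures. Their convergence theorems, like those of Diao et al. (2023), cover a single Gaussian and a log-concave target. For mixtures with a fixed covariance, Huix et al. (2024) prove descent and vanishing of the gradient. Many-particle results in the style of Chizat and Bach (2018) assume that the limiting flow converges. For the related problem of mixture likelihood maximization, pure transport can fail even from a smooth positive initial density (X. Wang et al., 2026). To our knowledge, no global guarantee was known for the mixture flow with freely trained covariances.

In this paper we prove such a guarantee, first for variational inference (Theorem 1 and Corollary 1) and then for RPPO (Theorem 2). The main obstacle is that a component may become wide in one direction and extremely thin in another, so that the mixture no longer behaves like a kernel approximation. We rule this out for a continuum of components by a spatially localized entropy estimate. For finitely many components we allow it, and control its effect with a second relative entropy, taken component by component. The two entropies are useful for the same reason: training the covariances lets a component follow any affine velocity field exactly.

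The proof borrows two classical devices: comparison with a high-order approximate solution (Strang, 1964), and the relative entropy method (Yau, 1991). Particle approximations of diffusion with fixed kernels were studied by Oelschläger (1990) and Carrillo et al. (2019). Linearly deformed particles were used for aggregation equations by Campos Pinto et al. (2018). The final Bellman argument adapts that of Zhu, Gao and Li (2026a).

## 2. Preliminaries

### 2.1 Reinforcement learning

Consider a Markov decision process (MDP) with standard Borel state space $S$, action space $\mathbb R^d$, transition kernel $P$, bounded measurable reward $r$ and discount factor $\gamma\in[0,1)$. Let $\nu=\mathcal N(0,I)$ and $\tau>0$. The value of a policy $\pi$ is

$$V^\pi(s)=\mathbb E\Big[\sum_{j\ge0}\gamma^j\big(r(s_j,a_j)-\tau\,\mathrm{KL}(\pi(\cdot|s_j)\,\|\,\nu)\big)\,\Big|\,s_0=s\Big].$$

Up to a constant, the regularizer is an entropy bonus together with a quadratic action cost. For bounded $V$ put

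$$Q_V=r+\gamma PV,\qquad \mathcal TV(s)=\tau\log\int e^{Q_V(s,a)/\tau}\,\nu(da),\qquad p_V(a|s)\propto\nu(a)e^{Q_V(s,a)/\tau}.$$

The evaluation operator of $\pi$ is

$$\mathcal T^\pi V=\int Q_V\,d\pi-\tau\,\mathrm{KL}(\pi\|\nu)=\mathcal TV-\tau\,\mathrm{KL}(\pi\|p_V).\tag{1}$$

If $\sup_s\mathrm{KL}(\pi(\cdot|s)\|\nu)<\infty$, then $\mathcal T^\pi$ and $\mathcal T$ are monotone $\gamma$-contractions in the supremum norm. Their fixed points are $V^\pi$ and the optimal value $V^*\ge V^\pi$ (see Zhu, Gao and Li, 2026a).

A density $p$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\alpha)$ if $\int|\nabla\log(q/p)|^2q\ge2\alpha\,\mathrm{KL}(q\|p)$ for all densities $q$. If $p\propto\nu e^{\psi}$ with $\psi$ bounded, this holds with $\alpha=e^{-2\|\psi\|_\infty}$ (Holley and Stroock, 1987).

### 2.2 The Riemannian space of Gaussians

Throughout, $z\sim\mathcal N(0,I)$. We represent a Gaussian by $\theta=(m,A)$ with $A$ invertible. We write $\varphi_\theta$ for the density of $X=m+Az$, and set $\Sigma=AA^\top$ and $|\theta|^2=|m|^2+\|A\|_F^2$.

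The Wasserstein distance $W_2$ from $\varphi_\theta$ to another Gaussian is the minimum of $|\theta-\theta'|$ over the representations $\theta'$ of that Gaussian (Bhatia et al., 2019). Euclidean gradient and proximal steps in $\theta$ are therefore Riemannian steps for the Bures–Wasserstein metric.

For a vector field $f$ with Jacobian $\nabla f$, define

$$[f]_\theta=\big(\mathbb Ef(X),\ \mathbb E[f(X)z^\top]\big),\qquad \Pi_\theta f(x)=\mathbb Ef(X)+\mathbb E[\nabla f(X)](x-m).$$

Gaussian integration by parts gives $\mathbb E[f(X)z^\top]=\mathbb E[\nabla f(X)]A$. Hence $\Pi_\theta$ is the orthogonal projection of $L^2(\varphi_\theta)$ onto affine fields, and

$$\langle[f]_\theta,[g]_\theta\rangle=\int\varphi_\theta\,\Pi_\theta f\cdot g .$$

If $\dot\theta=-[f]_\theta$, then $\partial_t\varphi_\theta=\operatorname{div}(\varphi_\theta\Pi_\theta f)$. We also have

$$|[f]_\theta-[f]_{\theta'}|\le\mathrm{Lip}(f)\,|\theta-\theta'|,\qquad |[\nabla\psi]_\theta|\le C_d\|A^{-1}\|\,\|\psi\|_{L^2(\varphi_\theta)}.\tag{2}$$

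The first bound is Bessel's inequality. The second follows from

$$[\nabla\psi]_\theta=\big(A^{-\top}\mathbb E[z\psi(X)],\ A^{-\top}\mathbb E[(zz^\top-I)\psi(X)]\big).$$

## 3. Gaussian mixture policies

For $\Theta=(\theta_1,\dots,\theta_K)$ let $q_\Theta=\frac1K\sum_i\varphi_{\theta_i}$. Each state has its own parameters, so $\pi(\cdot|s)=q_{\Theta(s)}$. By (1), maximizing the surrogate objective at $s$ means minimizing the KL divergence to $p=p_{V^\pi}(\cdot|s)$. The proximal step with step size $\eta$ is

$$\Theta^+\in\arg\min_{\Theta'}\Big\{\mathrm{KL}(q_{\Theta'}\|p)+\frac1{2\eta K}\sum_{i=1}^K|\theta'_i-\theta_i|^2\Big\}.\tag{3}$$

The first term does not change if we permute the components or change their representations. An optimal coupling of two uniform $K$-point measures can be taken to be a permutation. So (3) is the proximal step for the mixture Wasserstein distance of Chen et al. (2019). It is the RPPO subproblem of S. Wang et al. (2020), posed at each state, with entropy regularization and equal weights.

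For $p\propto e^{-U}$, the limit of (3) as $\eta\to0$ is

$$\dot\theta_i=-[\nabla U+\nabla\log q_\Theta]_{\theta_i},\qquad i=1,\dots,K.\tag{4}$$

With $g=\log(q_\Theta/p)$ and $H_i=\int\varphi_{\theta_i}\nabla^2g$, this reads

$$\dot m_i=-\int\varphi_{\theta_i}\nabla g,\qquad\dot\Sigma_i=-H_i\Sigma_i-\Sigma_iH_i.$$

These are the interacting Gaussian particle equations of Lambert et al. (2022).

## 4. Global convergence of the Riemannian proximal method

### 4.1 The mixture flow for a class of non-convex potentials

In an MDP the target changes after every policy evaluation, so we let $U$ in (4) depend on time.

**Assumption 1.**

(a) The potential $U_t$ is piecewise constant in $t$, with finitely many pieces on bounded intervals. Each $U_t$ is smooth and $e^{-U_t}$ is integrable. There are constants $L_k$ such that $|\nabla U_t(0)|\le L_1$ and $\|\nabla^kU_t\|_\infty\le L_k$ for all $k\ge2$.

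(b) The probability density $\rho_0$ is smooth and positive, and has a finite third moment. For every $k\ge1$, $\nabla^k\log\rho_0$ is bounded.

Part (a) requires no convexity. It covers Gaussian mixtures with a common covariance, and logistic regression posteriors with a Gaussian prior. Part (b) holds for a product of logistic densities, and for a Gaussian mixed with an arbitrarily small amount of such a product.

Let $p_t\propto e^{-U_t}$, and let $\rho_t$ solve the Fokker–Planck equation

$$\partial_t\rho=\Delta\rho+\operatorname{div}(\rho\nabla U_t)\tag{5}$$

with initial value $\rho_0$.

Fix $T>0$. Below, $C$, $c$ and $\sigma_0\le1$ denote positive constants that depend only on $d$, $T$, $(L_k)$, $\rho_0$ and the fixed orders of expansion or differentiation. They never depend on $\sigma$, on $K$, or on the number of pieces of $U$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if this holds in both directions. All estimates are for $t\in[0,T]$ and $0<\sigma\le\sigma_0$.

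We first consider a continuum of components $\theta(y)$, labeled by $y\sim\rho_0$. Their mixture is $\mathbb E_y\varphi_{\theta(y)}$.

**Lemma 1.** Under Assumption 1, for every integer $N\ge1$ there is a vector field $w$, depending on $t$ and $\sigma$, with the following properties. Let $\bar\theta_t(y)=(\bar m_t(y),\bar A_t(y))$ solve $\dot{\bar\theta}=-[\nabla U+w]_{\bar\theta}$ from $(y,\sigma I)$, and let $\bar q_t$ be its mixture.

(a) The singular values of $\bar A_t(y)$ lie in $[c\sigma,C\sigma]$. The map $\bar m_t$ is a diffeomorphism of $\mathbb R^d$, and both it and its inverse are $C$-Lipschitz. The density $\mu_t$ of $\bar m_t(y)$ satisfies $|\nabla\log\mu_t|\le C$.

(b) The fields $w$ and $\nabla\log\bar q$ and their spatial derivatives are bounded uniformly in $\sigma$. Moreover, $\|\log(\bar q_t/\rho_t)\|_\infty+W_2(\bar q_t,\rho_t)\lesssim\sigma$.

(c) $\|\nabla\log\bar q_t-w_t\|_\infty\lesssim\sigma^N$.

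**Lemma 2.** Take $N=d+5$ in Lemma 1. The equation

$$\dot\theta^\circ(y)=-[\nabla U+\nabla\log q^\circ]_{\theta^\circ(y)},\qquad q^\circ=\mathbb E_y\varphi_{\theta^\circ(y)},\qquad\theta^\circ_0(y)=(y,\sigma I),$$

has a solution on $[0,T]$ with $\sup_y|\theta^\circ_t(y)-\bar\theta_t(y)|\le\sigma^4$. This solution satisfies $|\log(q^\circ/\bar q)|\lesssim\sigma^3$ and $|\nabla^k\log q^\circ|\le C$ for $k=1,2,3$.

**Lemma 3.** Let $y_1,\dots,y_K\in\mathbb R^d$ and $W=W_2(\frac1K\sum_i\delta_{y_i},\rho_0)$. The flow (4) started from $\theta_i=(y_i,\sigma I)$ exists for all time, and on $[0,T]$ its mixture $q_t$ satisfies

$$\mathrm{KL}(q_t\|q^\circ_t)+W_2^2(q_t,q^\circ_t)\le e^{C/\sigma^2}W^2 .$$

Together these lemmas show that the finite mixture follows (5).

**Theorem 1.** Under Assumption 1, there are $C$ and $\sigma_0$ such that the following holds. If $\sigma\le\sigma_0$ and $W\le e^{-C/\sigma^2}$, then for all $t\le T$,

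$$\mathrm{KL}(q_t\|\rho_t)+W_2(q_t,\rho_t)+\big|\mathrm{KL}(q_t\|p_t)-\mathrm{KL}(\rho_t\|p_t)\big|\le C\sigma .$$

We use the initialization

$$\theta_i=(y_i,\sigma_KI),\qquad y_i\overset{\text{iid}}\sim\rho_0,\qquad\sigma_K\to0,\qquad\sigma_K^2\log K\to\infty .\tag{6}$$

One choice is $\sigma_K=(\log K)^{-1/3}$, which needs no knowledge of the target.

Since $\rho_0$ has a finite third moment, $\mathbb EW^2=O(K^{-\kappa})$ for some $\kappa>0$ (Fournier and Guillin, 2015, Theorem 1). By Markov's inequality, the hypotheses of Theorem 1 then hold with probability tending to one as $K\to\infty$. This event depends on $U$ only through $(L_k)$. The theorem therefore applies even when $U$ depends on the initial sample.

**Corollary 1.** Let Assumption 1 hold with $U$ independent of time, and let $p\propto e^{-U}$ satisfy $\mathrm{LSI}(\alpha)$. Fix $\varepsilon>0$. With probability tending to one as $K\to\infty$, the flow (4) initialized by (6) satisfies

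$$\mathrm{KL}(q_t\|p)\le e^{-2\alpha t}\,\mathrm{KL}(\rho_0\|p)+\varepsilon\qquad\text{for all }t\ge0 .$$

The exponent $2\alpha$ is the one that the log-Sobolev inequality gives for the Wasserstein gradient flow over all densities. Parts 1–4 of the Appendix contain the proofs.

### 4.2 Convergence to the optimal policy

**Assumption 2.** For every bounded measurable $V$, the functions $r(s,\cdot)$ and $PV(s,\cdot)$ are smooth. For each $k\ge1$ there is $C_k$ such that $|\nabla_a^kr|\le C_k$ and $|\nabla_a^kPV|\le C_k\|V\|_\infty$, uniformly in $(s,a)$.

This is the setting of Zhu, Gao and Li (2026a), with more derivatives. The condition on $P$ holds, for example, when $s'=f(s,a)+\text{nondegenerate Gaussian noise}$ and the action derivatives of $f$ of each positive order are bounded. No regularity in the state is needed.

> **Algorithm 1** RPPO with Gaussian mixture policies
>
> 1. Draw $\Theta_0$ according to (6), and set $\Theta_0(s)=\Theta_0$ for all $s$.
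> 2. For $n=0,1,2,\dots$, let $\pi_n(\cdot|s)=q_{\Theta_n(s)}$ and $V_n=V^{\pi_n}$. At each state, obtain $\Theta_{n+1}(s)$ from $\Theta_n(s)$ by step (3) with $p=p_{V_n}(\cdot|s)$.

Put

$$V_{\max}=\frac{\|r\|_\infty+\tau\,(\mathrm{KL}(\rho_0\|\nu)+1)}{1-\gamma}.$$

Let $\alpha>0$ be a common log-Sobolev constant of the densities $p_V(\cdot|s)$ with $\|V\|_\infty\le V_{\max}$. By Section 2.1, the choice $\alpha=e^{-2V_{\max}/\tau}$ is always valid.

**Theorem 2.** Let Assumptions 1(b) and 2 hold, and fix $\varepsilon>0$. There are numbers $\eta_K>0$ such that, with probability tending to one as $K\to\infty$, Algorithm 1 satisfies

$$\|V^*-V_n\|_\infty\le\Big(1-(1-\gamma)(1-e^{-2\alpha\eta})\Big)^n\|V^*-V_0\|_\infty+\varepsilon$$

for all $\eta\in(0,\eta_K]$ and all $n\ge0$.

Here $V^*$ is the optimum over all policies, not only over mixtures. The theorem needs no concavity, realizability or state coverage condition, and the required $K$ does not depend on the size of $S$. Part 5 of the Appendix gives the proof.

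### 4.3 Implementation by gradient and retraction

Step (3) may be replaced by one explicit Riemannian gradient step, $\theta_i^+=\theta_i-\eta[\nabla g]_{\theta_i}$. In the notation of Section 3, this is

$$m_i^+=m_i-\eta\int\varphi_{\theta_i}\nabla g,\qquad\Sigma_i^+=(I-\eta H_i)\Sigma_i(I-\eta H_i).\tag{7}$$

Theorem 2 holds for (7) as well, and the proof treats both versions.

## 5. Examples

The next result shows that the initialization does not matter for Gaussian targets, but does matter for strongly log-concave targets, however large $K$ is.

**Theorem 3.**

(a) Let $p$ be a Gaussian satisfying $\mathrm{LSI}(\alpha)$. For every $K$, every initialization and every $t>0$, the flow (4) satisfies

$$\mathrm{KL}(q_t\|p)\le\frac1{2\alpha tK}\sum_i\mathrm{KL}(\varphi_{\theta_i(0)}\|p).$$

(b) There is $c_*>0$ such that for every $K$ there is a target $p\propto e^{-U}$ on $\mathbb R^2$ with the following properties. It satisfies $\frac12I\preceq\nabla^2U\preceq\frac32I$, and it satisfies Assumption 1(a) with constants independent of $K$. For a nonempty open set of initializations, $\mathrm{KL}(q_t\|p)\ge c_*$ for all $t$.

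Corollary 1 applies uniformly to the targets in (b). On the same targets, the initialization (6) therefore drives the limiting error to zero as $K$ grows. The proof is in Part 6 of the Appendix.

## 6. Conclusion

From a narrow random initialization, a sufficiently large Gaussian mixture trained in the Bures–Wasserstein geometry inherits the global convergence rate of the nonparametric Wasserstein flow, up to an arbitrarily small error. This holds in variational inference and in entropy-regularized MDPs, although stable suboptimal equilibria can exist at every mixture size.

The rate in time is explicit, but the theorems are not efficiency results. The proof needs $K$ exponential in $\sigma^{-2}$, and we have not tracked the dependence of the constants on $d$ and $T$, or that of $\eta_K$ on $K$. It also assumes exact policy evaluation and exact Gaussian integrals. Polynomial bounds on $K$ in fixed dimension, and purely Gaussian initialization of the means, remain open.

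## Appendix

### 1. Proof of Lemma 1

We consider functions of $t$, a spatial variable and parameters in a compact box. One parameter is $\sigma\in[0,\sigma_0]$, including the value $0$. Let $\mathcal B$ be the class of such functions that are piecewise continuous in $t$, smooth in the other variables, and bounded together with every derivative in those variables. Let $\mathcal B'$ be the class of functions whose first derivatives in those variables lie in $\mathcal B$. Thus $\nabla U$ and $\log\rho_0$ lie in $\mathcal B'$.

*Step 1: the Fokker–Planck solution.* The Feynman–Kac formula gives

$$\rho_t(x)=\mathbb E\exp\Big(\log\rho_0(Y_t)+\int_0^t\Delta U_{t-s}(Y_s)\,ds\Big),$$

where $Y_0=x$, $dY_s=\nabla U_{t-s}(Y_s)\,ds+\sqrt2\,d\mathsf W_s$, and $\mathsf W$ is a Brownian motion. The noise is additive. By Gronwall's inequality, every $x$-derivative of $Y_s$ of positive order is therefore bounded by a deterministic constant. The same then holds for the exponent, so $w^{(0)}:=\nabla\log\rho\in\mathcal B$.

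*Step 2: the mixture generated by a given field.* Let $w\in\mathcal B$ and $b=\nabla U+w$. With $\bar A=\sigma B$, the equation for $\bar\theta$ becomes

$$\dot{\bar m}=-\mathbb E\,b(\bar m+\sigma Bz),\qquad\dot B=-\mathbb E[\nabla b(\bar m+\sigma Bz)]\,B,\qquad(\bar m,B)|_{t=0}=(y,I).$$

Since $\nabla b$ is bounded, so are $B$ and $B^{-1}$. For bounded $B$, all derivatives of positive order of the right-hand sides are bounded. Differentiating the equations and applying Gronwall's inequality inductively gives $\bar m\in\mathcal B'$ and $B\in\mathcal B$.

The Jacobian $J=\nabla_y\bar m$ solves the equation of $B$ up to a term of order $\sigma$, so $J=B+O(\sigma)$. After decreasing $\sigma_0$, $J^{-1}$ is bounded. By Hadamard's global inverse function theorem, $\bar m_t$ is a diffeomorphism, and its inverse $y(x)$ lies in $\mathcal B'$. Since $\mu=(\rho_0/\det J)\circ y$, we get $\log\mu\in\mathcal B'$. This proves (a).

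Put $\Lambda=(BB^\top)\circ y\in\mathcal B$. A change of variables gives

$$\bar q(x)=\int\mu(x-\sigma\xi)\,\mathcal N\big(\xi;0,\Lambda(x-\sigma\xi)\big)\,d\xi .$$

At $\sigma=0$ this formula defines $\bar q=\mu$. The integrand lies between $c\mu(x)e^{-C|\xi|^2}$ and $C\mu(x)e^{-c|\xi|^2}$. Each derivative of positive order of its logarithm, in $x$ and the parameters, is bounded by a polynomial in $|\xi|$. Hence $\log\bar q\in\mathcal B'$, and the defect

$$e:=\nabla\log\bar q-w$$

lies in $\mathcal B$.

At $\sigma=0$ the means move with velocity $-b$, so

$$\partial_t\log\bar q=b\cdot\nabla\log\bar q+\operatorname{div}b .\tag{8}$$

Solutions of this transport equation are unique, by the method of characteristics. For $w=w^{(0)}$, equation (5) says that $\log\rho$ solves (8). In that case $\bar q=\rho$ and $e=0$ at $\sigma=0$.

*Step 3: removing the defect order by order.* Suppose that $w=\sum_{j<k}\sigma^jw^{(j)}$, with $w^{(j)}\in\mathcal B$, has defect $O(\sigma^k)$. Step 2 gives this for $k=1$. By Taylor's theorem, $e=\sigma^kf+O(\sigma^{k+1})$ with $f\in\mathcal B$ independent of $\sigma$. Solve

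$$\partial_t\chi=\Delta\chi+(\nabla U+2w^{(0)})\cdot\nabla\chi+\operatorname{div}f+f\cdot w^{(0)},\qquad\chi_0=0 .$$

The solution is $\chi_t(x)=\int_0^t\mathbb E(\operatorname{div}f+f\cdot w^{(0)})_{t-s}(Y_s)\,ds$, where $Y$ is as in Step 1 but has drift $\nabla U+2w^{(0)}$. Thus $\chi\in\mathcal B$. Set $w^{(k)}=\nabla\chi+f$.

Apply Step 2 to $w+\lambda w^{(k)}$ with an extra parameter $\lambda\in[0,1]$, and call the defect $e(\sigma,\lambda)$. Differentiating (8) shows that $\psi=\partial_\lambda\log\bar q|_{\sigma=\lambda=0}$ solves

$$\partial_t\psi=(\nabla U+w^{(0)})\cdot\nabla\psi+\operatorname{div}w^{(k)}+w^{(k)}\cdot w^{(0)},\qquad\psi_0=0 .$$

By construction $\chi$ solves this same transport equation, so $\psi=\chi$. Therefore $\partial_\lambda e(0,0)=\nabla\chi-w^{(k)}=-f$, and

$$e(\sigma,\sigma^k)=\sigma^kf-\sigma^kf+O(\sigma^{k+1}+\sigma^{2k})=O(\sigma^{k+1}).$$

Induction up to $k=N$ proves (c).

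For the final $w$, the derivative bounds in (b) follow from Step 2. Since $\partial_\sigma\log\bar q$ and $\partial_\sigma\bar m$ are bounded and $\bar A=O(\sigma)$, comparison with $\sigma=0$ gives the remaining bounds in (b). ∎

### 2. Proof of Lemma 2

Keep $b=\nabla U+w$ and $e=\nabla\log\bar q-w$ from Lemma 1.

*Step 1: a tube around the approximate solution.* Choose $c_0>0$ such that the singular values of $\bar A$ are at least $2c_0\sigma$. We say that $\theta$ is *in the tube at $y$* if $|\theta-\bar\theta_t(y)|\le c_0\sigma$. Put

$$\xi=\frac{x-\bar m_t(y)}\sigma,\qquad\Gamma_y(x)=\sigma^{-d}e^{-c_1|\xi|^2}.$$

If $c_1>0$ is small enough, differentiating the Gaussian density shows that in the tube, for any fixed $j,k,l\ge0$,

$$e^{j|\xi|}\,|\nabla_x^k\nabla_\theta^l\varphi_\theta(x)|\lesssim\sigma^{-k-l}\Gamma_y(x).\tag{9}$$

Also $\varphi_\theta(x)\ge c\sigma^{-d}$ for $|\xi|\le1$. Since $\log\mu$ is Lipschitz, the mixture $q$ of any family in the tube satisfies

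$$q\asymp\mathbb E_y\Gamma_y\asymp\mu\asymp\bar q .\tag{10}$$

For two such families, (9) gives

$$|\nabla^kq|\lesssim\sigma^{-k}\bar q,\qquad|\nabla^k(q-q')|\lesssim\sigma^{-k-1}\,\bar q\,\sup_y|\theta(y)-\theta'(y)|.\tag{11}$$

Write $\theta,q$ for the desired solution, and set $\delta=\theta-\bar\theta$, $h=\log(q/\bar q)$ and $u=\nabla h$. Then $\nabla U+\nabla\log q=b+e+u$, so the equation is

$$\dot\delta=-\big([b]_\theta-[b]_{\bar\theta}\big)-[u+e]_\theta,\qquad\delta_0=0 .\tag{12}$$

For fixed $\sigma$, (2), (10) and (11) show that the right-hand side is bounded and Lipschitz in the tube, for the norm $\sup_y|\delta(y)|$. Picard iteration among bounded measurable functions gives a solution for as long as this norm stays below $c_0\sigma$. We estimate it on that interval.

*Step 2: second-order accuracy.* Define

$$v=\frac{\mathbb E_y[\varphi_{\bar\theta}\Pi_{\bar\theta}b]}{\bar q},\qquad R_\theta=v-\Pi_\theta b .$$

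Then $\partial_t\bar q=\operatorname{div}(\bar qv)$ and $\mathbb E_y[\varphi_{\bar\theta}R_{\bar\theta}]=0$.

Since $\nabla^2b$ is bounded and $\mathbb Ez=0$, Taylor expansion gives, in the tube,

$$|\nabla_x^k\nabla_\theta^l(b-\Pi_\theta b)|\lesssim\sigma^{2-k-l}(1+|\xi|)^2,\qquad k,l\in\{0,1\}.$$

By (9) and (10), it follows that $|v-b|\lesssim\sigma^2$ and $|\nabla(v-b)|\lesssim\sigma$. So $R_\theta$ obeys the same bounds as $b-\Pi_\theta b$.

The product rule and (9) now give $|\nabla_\theta\operatorname{div}(\varphi_\theta R_\theta)|\lesssim\Gamma_y$, with no negative power of $\sigma$. Hence

$$|\operatorname{div}(\varphi_\theta R_\theta-\varphi_{\bar\theta}R_{\bar\theta})|\lesssim|\delta|\,\Gamma_y .\tag{13}$$

*Step 3: a localized entropy.* Fix $y_0\in\mathbb R^d$, and define weights by

$$\omega_t(\bar m_t(y))=\omega_y:=\frac{e^{-\sqrt{1+|y-y_0|^2}}}{\rho_0(y)} .$$

Uniformly in $y_0$, we have $|\nabla\log\omega|\le C$, $\mathbb E_y\omega_y\le C$ and $\int\omega\Gamma_y\lesssim\omega_y$. The weight is constant along the paths of $\bar m$, and $\dot{\bar m}+v(\bar m)$ is bounded. Therefore $|\partial_t\omega-v\cdot\nabla\omega|\lesssim\omega$.

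Let $\Phi=qh-q+\bar q$. By (10), $h$ is bounded, so $\Phi\asymp\bar qh^2$. Set

$$H=\int\omega\Phi,\qquad D=\mathbb E_y[\omega_y|\delta|^2],\qquad Z=\mathbb E_y[\omega_y|[u]_\theta|^2].$$

The function $\omega\bar q$ decays exponentially and all velocities grow at most linearly. This justifies the differentiations and integrations by parts that follow.

We have

$$\partial_tq=\operatorname{div}(qv+\mathsf j),\qquad\mathsf j=\mathbb E_y[\varphi_\theta\Pi_\theta(u+e)]-\mathbb E_y[\varphi_\theta R_\theta-\varphi_{\bar\theta}R_{\bar\theta}].$$

The chain rule gives $\partial_t\Phi=\operatorname{div}(\Phi v)+h\operatorname{div}\mathsf j$. Using (13), we obtain

$$\dot H\le CH+C\,\mathbb E_y\Big[|\delta|\int\omega|h|\Gamma_y\Big]-\mathbb E_y\big\langle[u+e]_\theta,[\nabla(\omega h)]_\theta\big\rangle .$$

By Cauchy–Schwarz and (10), the middle term is at most $C\sqrt{DH}$.

For the last term, write

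$$[\nabla(\omega h)]_\theta=\omega_y[u]_\theta+[\nabla((\omega-\omega_y)h)]_\theta .$$

Since $(\omega-\omega_y)^2\lesssim\sigma^2e^{C|\xi|}\omega\,\omega_y$, the bounds (2) and (9) give

$$\big|[\nabla((\omega-\omega_y)h)]_\theta\big|^2\lesssim\omega_y\int\omega h^2\Gamma_y .$$

Young's inequality, (10) and $|e|\lesssim\sigma^N$ then yield

$$\dot H\le-\tfrac12Z+C(H+D+\sigma^{2N}).$$

From (12) and (2), $\dot D\le\frac12Z+C(D+\sigma^{2N})$. Both $H$ and $D$ vanish at $t=0$. Gronwall's inequality gives $H\lesssim\sigma^{2N}$, uniformly in $y_0$.

*Step 4: the pointwise bound.* By Lemma 1(a) and (10), $\omega\bar q(x)\ge ce^{-C|x-\bar m(y_0)|}$. Hence $\varphi_{\theta(y_0)}\lesssim\sigma^{-d}\omega\bar q$, and (2) gives

$$|[u]_{\theta(y_0)}|^2\lesssim\sigma^{-2}\int h^2\varphi_{\theta(y_0)}\lesssim\sigma^{-d-2}H\lesssim\sigma^{2N-d-2}.$$

Inserting this into (12) gives $|\delta(y_0)|\lesssim\sigma^{N-1-d/2}=\sigma^{4+d/2}$ for every $y_0$.

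For small $\sigma_0$ we conclude that $\sup_y|\delta|\le\sigma^4\le c_0\sigma/2$. So the solution never reaches the boundary of the tube, and it exists on $[0,T]$. The bounds on $\log q^\circ$ follow from (11) with $q'=\bar q$, together with Lemma 1(b). ∎

### 3. Proof of Lemma 3

*Step 1: global existence.* Since $\varphi_{\theta_i}\le Kq_\Theta$,

$$\frac1K\sum_i\mathrm{KL}(\varphi_{\theta_i}\|p)\le\mathrm{KL}(q_\Theta\|p)+\log K .\tag{14}$$

A family with bounded KL divergence from $p$ is tight. For Gaussians this bounds $m$ and $A$. It then bounds $\int U\varphi_\theta$, and so bounds $|\det A|$ away from zero.

Thus the sublevel sets of $\Theta\mapsto\mathrm{KL}(q_\Theta\|p)$ are compact. On each interval where $U_t$ is constant, (4) is a gradient flow of this smooth function. It therefore exists for all time.

*Step 2: notation.* Couple a uniform index $i$ with $y\sim\rho_0$ so that $\mathbb E|y_i-y|^2=W^2$. From now on $\mathbb E$ is the expectation over the label $(i,y)$. Write

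$$\theta=\theta_i(t),\quad\theta^\circ=\theta^\circ_t(y),\quad\delta=\theta-\theta^\circ,\quad\varphi=\varphi_\theta,\quad\varphi^\circ=\varphi_{\theta^\circ}.$$

Let $h=\log(q/q^\circ)$, $u=\nabla h$ and $f=\nabla U+\nabla\log q^\circ$. Then $\dot\theta=-[f+u]_\theta$ and $\dot\theta^\circ=-[f]_{\theta^\circ}$. By Lemma 2, $\nabla f$ and $\nabla^2f$ are bounded by $C$. Define

$$H=\mathrm{KL}(q\|q^\circ),\qquad D=\mathbb E|\delta|^2,\qquad G=\mathbb E\,\mathrm{KL}(\varphi\|\varphi^\circ),\qquad\mathcal I=\int|u|^2q .$$

These quantities are finite, and the calculations below are justified, because $q$ is a finite Gaussian mixture and $\rho_0$ has a finite second moment.

Call a label *near* if $|\delta|\le c_0\sigma/2$, and *far* otherwise. For a near label, the segment from $\theta^\circ$ to $\theta$ lies in the tube at $y$. We assume nothing about the shape of far components.

*Step 3: a comparison estimate.* Let $\zeta_\theta(x)$ be a vector field that may also depend on the label. Suppose that

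- $\mathbb E[\varphi^\circ\zeta_{\theta^\circ}]=0$ at every $x$;
- $|\zeta_\theta|+\sigma|\nabla_\theta\zeta_\theta|\lesssim1+|\xi|$ in the tube;
- $\int\varphi_\theta|\zeta_\theta|^2\lesssim1+|\theta-\theta^\circ|^2/\sigma^2$ for every $\theta$.

We claim that

$$\Big|\int u\cdot\mathbb E[\varphi\zeta_\theta]\Big|\lesssim\sigma^{-1}\sqrt{\mathcal I\,(H+D)}.\tag{15}$$

Let $\Omega=\{|h|\le1\}$. On $\Omega$ we have $q\asymp q^\circ$. Outside $\Omega$ we have $qh-q+q^\circ\ge cq^\circ$, so $q^\circ(\Omega^c)\lesssim H$. Subtract $\mathbb E[\varphi^\circ\zeta_{\theta^\circ}]=0$ on $\Omega$ only, and bound each of the resulting terms by Cauchy–Schwarz.

- For near labels on $\Omega$, (9) gives $|\varphi\zeta_\theta-\varphi^\circ\zeta_{\theta^\circ}|\lesssim|\delta|\Gamma_y/\sigma$. Since $\mathbb E\Gamma_y\lesssim q$ on $\Omega$, they contribute at most $C\sqrt{\mathcal ID}/\sigma$.
- For near labels on $\Omega^c$, (9) and (10) give $\mathbb E[1_{\rm near}\varphi|\zeta_\theta|^2]\lesssim q^\circ$. They contribute at most $C\sqrt{\mathcal I\,q^\circ(\Omega^c)}\lesssim\sqrt{\mathcal IH}$.
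- For far labels, $\mathbb E[1_{\rm far}(1+|\delta|^2/\sigma^2)]\lesssim D/\sigma^2$. So the term $\varphi\zeta_\theta$ on $\mathbb R^d$ and the term $\varphi^\circ\zeta_{\theta^\circ}$ on $\Omega$ each contribute at most $C\sqrt{\mathcal ID}/\sigma$.

This proves (15).

*Step 4: the entropy of the mixture.* Let $v=\mathbb E[\varphi^\circ\Pi_{\theta^\circ}f]/q^\circ$ and $R_\theta=v-\Pi_\theta f$. The continuity equations for $q$ and $q^\circ$ give

$$\dot H=-\mathbb E|[u]_\theta|^2+\int u\cdot\mathbb E[\varphi R_\theta].$$

Because $f$ is Lipschitz, $|f-\Pi_\theta f|(x)\lesssim|x-m|+\|A\|_F$ for every $\theta$. By (9) and (10), this also gives $|v-f|\lesssim\sigma$. Moreover, $|\nabla_\theta\Pi_\theta f|\lesssim1+|x-m|$. Hence $\zeta_\theta=R_\theta/\sigma$ satisfies the conditions of Step 3.

By (2), $\dot D\le CD+\mathbb E|[u]_\theta|^2$. Adding the two estimates gives

$$\dot H+\dot D\le CD+C\sqrt{\mathcal I\,(H+D)}.\tag{16}$$

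*Step 5: the entropy of the components.* It remains to absorb $\mathcal I$. Let $\ell=\log(\varphi/\varphi^\circ)$. The field $\nabla\ell$ is affine, so $\int\varphi\,\nabla\ell\cdot\Pi_\theta u=\int\varphi\,\nabla\ell\cdot u$. Therefore

$$\dot G=-\mathbb E\int\varphi\,\nabla\ell\cdot u-\mathbb E\int\varphi\,\nabla\ell\cdot(\Pi_\theta f-\Pi_{\theta^\circ}f).$$

Since $\mathbb E\nabla\varphi=\nabla q$, the first expectation equals

$$\mathcal I+\int u\cdot\mathbb E\big[\varphi\,(\nabla\log q^\circ-\nabla\log\varphi^\circ)\big].$$

The field $\zeta=\sigma(\nabla\log q^\circ-\nabla\log\varphi^\circ)$ does not depend on $\theta$. It satisfies $\mathbb E[\varphi^\circ\zeta]=0$ and $|\zeta|\lesssim1+|\xi|$, so Step 3 applies. The first expectation is thus at least $\mathcal I-C\sigma^{-2}\sqrt{\mathcal I(H+D)}$.

For the second expectation, write $\Pi_\theta f-\Pi_{\theta^\circ}f=M(x-m)+k$. The bounds on $\nabla f$ and $\nabla^2f$ give $\|M\|\lesssim\min(1,|\delta|)$ and $|k|\lesssim|\delta|$. Direct Gaussian integration gives

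$$\int\varphi\,\nabla\ell\cdot\big(M(x-m)+k\big)=\operatorname{tr}\big((\Sigma^\circ)^{-1}M(\Sigma-\Sigma^\circ)\big)+(m-m^\circ)^\top(\Sigma^\circ)^{-1}k .$$

The inverse of $\Sigma$ does not appear, so thin components cause no difficulty. Since $\|\Sigma-\Sigma^\circ\|\lesssim\sigma|\delta|+|\delta|^2$, this expression is $O(|\delta|^2/\sigma^2)$. We conclude that

$$\dot G\le-\tfrac12\mathcal I+C\sigma^{-4}(H+D).\tag{17}$$

*Step 6: conclusion.* Let $\mathcal E=H+D+\sigma^2G$. By (16), (17) and Young's inequality, $\dot{\mathcal E}\le C\sigma^{-2}\mathcal E$.

At $t=0$ we have $D=W^2$ and $G=W^2/(2\sigma^2)$. Also $H\le G$, by joint convexity of the KL divergence. Gronwall's inequality and $W_2^2(q,q^\circ)\le D$ finish the proof. ∎

### 4. Proofs of Theorem 1 and Corollary 1

Choose the constant in the condition on $W$ so large that Lemma 3 gives $\mathrm{KL}(q\|q^\circ)+W_2^2(q,q^\circ)\le\sigma^2$. Lemmas 1 and 2 give $\|\log(q^\circ/\rho)\|_\infty+W_2(q^\circ,\rho)\lesssim\sigma$. It follows that $\mathrm{KL}(q\|\rho)+W_2(q,\rho)\lesssim\sigma$.

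Next,

$$\mathrm{KL}(q\|p)-\mathrm{KL}(\rho\|p)=\mathrm{KL}(q\|\rho)+\int(q-\rho)\log\frac\rho p .$$

We have $|\nabla\log(\rho/p)|\lesssim1+|x|$. The density $\rho$ is transported by the negative of this field, so its second moment is at most $C$. Using an optimal coupling of $q$ and $\rho$, the last integral is $O(\sigma)$. This proves Theorem 1.

On an interval where $U$ is constant, $\frac d{dt}\mathrm{KL}(\rho_t\|p)=-\int|\nabla\log(\rho_t/p)|^2\rho_t$. Under $\mathrm{LSI}(\alpha)$ this gives

$$\mathrm{KL}(\rho_{t+t'}\|p)\le e^{-2\alpha t'}\,\mathrm{KL}(\rho_t\|p).\tag{18}$$

For the corollary, choose $T$ with $e^{-2\alpha T}\mathrm{KL}(\rho_0\|p)\le\varepsilon/2$. Then take $K$ so large that $C\sigma_K\le\varepsilon/2$. Theorem 1 and (18) give the claim for $t\le T$, as well as $\mathrm{KL}(q_T\|p)\le\varepsilon$. The claim for $t>T$ follows because $\mathrm{KL}(q_t\|p)$ is nonincreasing. ∎

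### 5. Proof of Theorem 2

Consider the potentials $|a|^2/2-Q_V(s,a)/\tau$ with $\|V\|_\infty\le V_{\max}$, together with the potential $|a|^2/2$. By Assumption 2, they satisfy Assumption 1(a) with common constants $L_k$. For such $V$ we also have $|Q_V|\le V_{\max}$, and hence $|\log(p_V/\nu)|\le2V_{\max}/\tau$.

Choose $T>1$ with

$$2V_{\max}e^{-(1-\gamma)\alpha(T-1)}\le\varepsilon/2 .$$

We work on the event that the hypotheses of Theorem 1 hold for this $T$ and these $L_k$. Its probability tends to one. For large $K$, Theorem 1 at $t=0$ gives $\mathrm{KL}(q_{\Theta_0}\|\nu)\le\mathrm{KL}(\rho_0\|\nu)+1$. Thus $\|V_0\|_\infty\le V_{\max}$.

*Step 1: monotone improvement.* By (14), the set

$$\mathcal K=\{\Theta:\mathrm{KL}(q_\Theta\|\nu)\le4V_{\max}/\tau\}$$

is compact, and it contains $\Theta_0$. Suppose inductively that $\|V_n\|_\infty\le V_{\max}$ and $\Theta_n(s)\in\mathcal K$ for all $s$.

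Write $p^{n,s}=p_{V_n}(\cdot|s)$ and $F_{n,s}(\Theta)=\mathrm{KL}(q_\Theta\|p^{n,s})$. On a fixed compact neighborhood of $\mathcal K$, the first two derivatives of $F_{n,s}$ are bounded by a constant that depends on $K$ but not on $n$, $s$ or $\eta$. By (1),

$$F_{n,s}(\Theta_n(s))=(\mathcal TV_n-V_n)(s)/\tau\le2V_{\max}/\tau .$$

A minimizer in (3) exists because sublevel sets are compact. It does not increase $F_{n,s}$, so it lies in $\mathcal K$. It satisfies

$$\Theta_{n+1}=\Theta_n-\eta K\nabla F_{n,s}(\Theta_{n+1}).$$

For small $\eta_K$, this is a fixed-point equation for a contraction near $\Theta_n$. The minimizer is therefore unique and measurable in $s$. For small $\eta_K$, the explicit step (7) also does not increase $F_{n,s}$, by the bound on second derivatives.

In both cases (1) gives $\mathcal T^{\pi_{n+1}}V_n\ge V_n$. Hence $V_n\le V_{n+1}\le V^*\le V_{\max}$, which closes the induction.

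*Step 2: comparison with the Fokker–Planck equation.* Fix $s$, and set

$$U_t(a)=\frac{|a|^2}2-\frac{Q_{V_n}(s,a)}\tau\qquad\text{for }t\in[n\eta,(n+1)\eta).$$

Let $\rho^s_t$ be the corresponding solution of (5).

The piecewise linear interpolation of $\Theta_n(s)$ solves (4) up to a residual $O_K(\eta)$. By Gronwall's inequality, for small $\eta_K$ it stays within $O_K(\eta)$ of the exact solution on $[0,T]$. Decreasing $\eta_K$ and applying Theorem 1, we obtain

$$\tau\big|\mathrm{KL}(\pi_n(\cdot|s)\|p^{n,s})-\mathrm{KL}(\rho^s_{n\eta}\|p^{n,s})\big|\le\varepsilon':=\frac{(1-\gamma)\varepsilon}6\tag{19}$$

for all large $K$, all $s$ and all $n\eta\le T$.

*Step 3: contraction.* Define

$$\widetilde V_n(s)=\int Q_{V_n}(s,\cdot)\,\rho^s_{n\eta}-\tau\,\mathrm{KL}(\rho^s_{n\eta}\|\nu)=\mathcal TV_n(s)-\tau\,\mathrm{KL}(\rho^s_{n\eta}\|p^{n,s}).$$

By (1) and (19), $|\widetilde V_n-V_n|\le\varepsilon'$. Put $\beta=e^{-2\alpha\eta}$. Using first $Q_{V_{n+1}}\ge Q_{V_n}$ and then (18),

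$$\widetilde V_{n+1}(s)\ge\mathcal TV_n(s)-\tau\,\mathrm{KL}(\rho^s_{(n+1)\eta}\|p^{n,s})\ge\beta\widetilde V_n(s)+(1-\beta)\mathcal TV_n(s).$$

Let $E_n=\sup_s(V^*-\widetilde V_n)(s)$. Since $\mathcal T$ is a $\gamma$-contraction and $V_n\le V^*$,

$$E_{n+1}\le\beta E_n+(1-\beta)\gamma(E_n+\varepsilon').$$

Set $\lambda=1-(1-\gamma)(1-\beta)$. Iterating gives $E_n\le\lambda^nE_0+\gamma\varepsilon'/(1-\gamma)$. Therefore, for $n\eta\le T$,

$$\|V^*-V_n\|_\infty\le\lambda^n\|V^*-V_0\|_\infty+\frac{3\varepsilon'}{1-\gamma}=\lambda^n\|V^*-V_0\|_\infty+\frac\varepsilon2 .$$

Finally take $\eta_K\le\min(1,1/(2\alpha))$, so that $\lambda^n\le e^{-(1-\gamma)\alpha\eta n}$. By the choice of $T$, the gap is at most $\varepsilon$ at $n=\lfloor T/\eta\rfloor$. By Step 1, it stays at most $\varepsilon$ afterwards. ∎

### 6. Proof of Theorem 3

(a) Let $G=\frac1K\sum_i\mathrm{KL}(\varphi_{\theta_i}\|p)$. Each field $\nabla\log(\varphi_{\theta_i}/p)$ is affine, so the projections can be dropped:

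$$\dot G=-\frac1K\sum_i\int\varphi_{\theta_i}\nabla\log\frac{\varphi_{\theta_i}}p\cdot\nabla\log\frac qp=-\int q\,\Big|\nabla\log\frac qp\Big|^2\le-2\alpha\,\mathrm{KL}(q\|p).$$

Integrate in time, using that $G\ge0$ and that $\mathrm{KL}(q_t\|p)$ is nonincreasing.

(b) Choose a nonzero $f\in C_c^\infty(\mathbb R)$ with $|f''|\le\frac14$ and $\mathbb E[z_1^jf(z_1)]=0$ for $j=0,\dots,4$. Such an $f$ exists because there are only five linear conditions. By Jensen's inequality,

$$c_*:=\log\mathbb Ee^{-f(z_1)}>0.$$

Take distinct $b_1,\dots,b_K\in[0,1]$, and set

$$\hat q=\frac1K\sum_i\mathcal N\big((0,b_i),I\big),\qquad p(x)=\hat q(x)\,e^{-f(x_1)-c_*}.$$

Up to a constant,

$$U(x)=\frac{|x|^2}2+f(x_1)-\log\sum_ie^{b_ix_2-b_i^2/2}.$$

The derivatives of the logarithm are cumulants of a distribution on $[0,1]$. They are bounded independently of $K$, and the second one lies in $[0,\frac14]$. This gives the stated bounds on $U$.

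For every mixture $q$,

$$\mathrm{KL}(q\|p)=\mathrm{KL}(q\|\hat q)+\int f(x_1)\,q(x)\,dx+c_* .$$

Use the means and covariances as coordinates. At $\hat q$, the middle term and its first two derivatives are standard Gaussian integrals of $f$ against polynomials of degree at most four. They all vanish.

The first term has value and gradient zero at $\hat q$, and its Hessian is the quadratic form $\int\dot q^2/\hat q$. Here

$$\dot q=\frac1K\sum_iP_i(x)\,\mathcal N\big(x;(0,b_i),I\big),$$

where $P_i$ is a polynomial that vanishes identically only if component $i$ is not varied. The exponentials $e^{b_ix_2}$ are linearly independent over the polynomials, so this Hessian is positive definite.

Thus $\hat q$ is a strict local minimizer with value $c_*$. Take a small closed ball around it on which it is the unique minimizer. A trajectory that starts inside this ball, with objective below the minimum over its boundary, never leaves the ball. These starting points form a nonempty open set, and along their trajectories $\mathrm{KL}(q_t\|p)\ge c_*$. ∎

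## References

R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 2019.

M. Campos Pinto, J. A. Carrillo, F. Charles and Y.-P. Choi. Convergence of a linearly transformed particle method for aggregation equations. *Numerische Mathematik*, 2018.

J. A. Carrillo, K. Craig and F. S. Patacchini. A blob method for diffusion. *Calculus of Variations and PDE*, 2019.

Y. Chen, T. T. Georgiou and A. Tannenbaum. Optimal transport for Gaussian mixture models. *IEEE Access*, 2019.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

M. Diao, K. Balasubramanian, S. Chewi and A. Salim. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *ICML*, 2023.

N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 2015.

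J. He, S. Neumann, J. Mei, A. White and M. White. Revisiting mixture policies in entropy-regularized actor-critic. arXiv:2605.09157, 2026.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 1987.

T. Huix, A. Korba, A. Durmus and E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*, 2024.

M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.

K. Oelschläger. Large systems of interacting particles and the porous medium equation. *Journal of Differential Equations*, 1990.

J. Schulman, S. Levine, P. Abbeel, M. Jordan and P. Moritz. Trust region policy optimization. *ICML*, 2015.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

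D. Šiška and Y. Zhang. A note on convergence of Wasserstein policy optimization. arXiv:2605.22622, 2026.

G. Strang. Accurate partial difference methods II: Non-linear problems. *Numerische Mathematik*, 1964.

S. Wang, B. Zhu, C. Li, M. Wu, J. Zhang, W. Chu and Y. Qi. Riemannian proximal policy optimization. arXiv:2005.09195, 2020.

X. Wang, Z. Jiang, Z. Li, M. Liu, Y. Wang and J. Yang. Convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures. arXiv:2611.14428, 2026.

H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Letters in Mathematical Physics*, 1991.

Z. Zhu, R. Gao and S. Li. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078, 2026a.

Z. Zhu, R. Gao and S. Li. Wasserstein policy gradient for entropy-regularized linear-quadratic control. arXiv:2608.07433, 2026b.

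Z. Zhu, S. Zhang, R. Gao and S. Li. Wasserstein proximal policy gradient. arXiv:2603.02576, 2026.

H. Ziesche and L. Rozo. Wasserstein gradient flows for optimizing Gaussian mixture policies. *NeurIPS*, 2023.
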